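# Newsvendor under Misspecified Moments: A Distribution-Free Uniform Law

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** A newsvendor builds an ambiguity set from $k$ moments of demand. How far is the true distribution from this set, and can the data tell her? The existing answer for the misspecification-averse newsvendor covers one product, mean and variance, sub-Gaussian demand, and large samples. Its constants depend on the unknown distribution.

**Methodology/results:** Fix any $k$ measurable moment functions and any support, and take $N$ independent samples. We measure misspecification by squared Hellinger distance. With high probability, simultaneously for every ambiguity set defined through these moments, the true and the empirical misspecification agree up to a factor of two and an additive term of order $k/N$. The constants are absolute and explicit, no tail condition is needed, and no logarithm of $N$ appears. In particular, every distribution is within $O(k/N)$ of the set matching its sample moments, and this order is optimal. We derive out-of-sample guarantees that hold for all policies with bounded profit at once. We also estimate the Hellinger distance from a shifted distribution to a fixed moment set at the parametric rate, using i.i.d. samples from that distribution. The key tool is a maximal inequality proved by complexifying the dual variables.

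**Managerial implications:** Estimation error can be absorbed by a misspecification budget that depends only on the number of moments, the sample size, and the confidence level. Widening the moment constraints is no substitute: a mean-variance confidence region that is valid for all demand distributions leads, with high probability, to an order of zero.

## 1. Introduction

In the model of Scarf (1958), a newsvendor knows the mean and variance of demand and maximizes her worst-case expected profit over all distributions with these moments. In applications the moments are estimates, so the true distribution usually lies outside the ambiguity set. Liu, Chen, Wang, and Wang (2024), building on Cerreia-Vioglio et al. (2025), treat this *misspecification* as a second layer of uncertainty. Their newsvendor considers every distribution and discounts it according to its distance from the ambiguity set.

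This model draws attention to the distance from the data-generating distribution to the *set* of distributions that match the sample moments. That distance determines how much protection estimation error alone requires. For one product with sub-Gaussian demand and sufficiently large $N$, Liu et al. (2024, Proposition 4 and Theorem 3) bound its quadratic transport version by order $N^{-1/2}$, which costs order $N^{-1/4}$ in guaranteed profit. They note that the bound contains unknown constants, and they leave statistical inference on distribution shift open.

Some assumption on demand may seem unavoidable. Sample moments can be arbitrarily inaccurate, and the true moments may not exist. We show that misspecification can nevertheless be assessed for every distribution, for any finite list of moments, and for all ambiguity sets built on that list at the same time.

### 1.1. Summary of Main Contributions

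**A uniform law.** For independent samples and $k$ fixed moment functions, the empirical distribution reveals the squared Hellinger misspecification of all moment ambiguity sets, up to a constant factor and an error of order $k/N$ (Theorem 1). The sets may be nonconvex and may be chosen after seeing the data. The samples need not be identically distributed.

**Sharpness.** The order $k/N$ is optimal for mean and for mean-covariance information (Proposition 1). Among divergences that are smooth at one, the bound for the sample-moment set holds exactly for the bounded ones, so it fails for relative entropy (Proposition 2). Distribution-free confidence regions for the mean and variance are useless for ordering (Proposition 3).

**Performance guarantee.** For bounded profits, we bound the out-of-sample profit of every policy, with no term for the complexity of the policy class. The estimation loss has order $\sqrt{k/N}$ and falls to $k/N$ when the certified shortfall is small. Maximizing this certificate competes with the best moment model chosen with knowledge of the true distribution (Theorem 2).

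**Inference of distribution shift.** From $n$ i.i.d. samples of a new environment, we estimate its Hellinger distance to the set with a given moment vector, with error $O(\sqrt{k/n})$. The upper confidence margin does not depend on $k$ (Theorem 3).

### 1.2. Related Works

**Statistics of moment ambiguity sets.** The usual approach enlarges the moment constraints until they cover the true moments (Delage and Ye 2010, Nguyen et al. 2021, Comden et al. 2021; see Kuhn et al. 2025). It needs information on the support or the tails. Stellato et al. (2017) give a distribution-free Chebyshev inequality with estimated moments, for one family of ellipsoidal events. Cristi et al. (2026) show that even exact moments can leave a large gap to the full-information optimum. Our benchmark is the moment-based optimum.

**Misspecified moment conditions.** The divergence from an empirical distribution to a fixed moment model is the subject of empirical likelihood and its variants (Owen 1990, Schennach 2007, Broniatowski and Keziou 2012). Kitamura et al. (2013) establish robustness properties of the Hellinger choice. These results are asymptotic and impose regularity conditions. Bennouna and Van Parys (2022) use different discrepancies for sampling error and for data perturbations, as we do.

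**Fast rates.** Hellinger bounds based on Vapnik–Chervonenkis (VC) theory generally carry a logarithm (Baraud et al. 2017). Compton et al. (2026) remove it for mixtures of finitely many densities by using convexity of that class. The class arising here consists of reciprocals of linear functions and is not convex. Our proof uses offset processes (Liang et al. 2015) and a prior depending on a doubled sample (Catoni 2007). Its two integral estimates are inspired by the formula of Duistermaat and Heckman (1982) and the monotonicity theorem of Lelong (1957). We prove both directly.

### 1.3. Research Gaps

To our knowledge, the works above give no two-sided, distribution-free Hellinger comparison over all moment ambiguity sets. Standard VC estimates can be used for the weaker total variation distance, but a total variation bound of order $\sqrt{k/N}$ yields neither fast rates nor variance-sensitive guarantees. Relative-deviation VC estimates lose a logarithm even for mean and variance: the relevant level sets include all intervals, and a continuous distribution leaves an interval of mass about $(\log N)/N$ unsampled. Lemma EC.2 avoids this loss.

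### 1.4. Notation

Let $\Xi\subseteq\mathbb R^M$ be a nonempty Borel set and $\mathcal P$ the set of probability distributions on it. A point $v\in\Xi$ may contain several demands and features. We write $Gf=\int f\,dG$, and $\delta_v$ is the point mass at $v$. If $f$ and $g$ are densities of finite measures $F$ and $G$ with respect to a common measure, then
$$\rho(F,G)=\int\sqrt{fg},\qquad d_{\rm H}(F,G)=\int(\sqrt f-\sqrt g)^2 .$$
On $\mathcal P$, $d_{\rm H}=2-2\rho$ and $\sqrt{d_{\rm H}}$ is a metric. The optimal-transport cost for $|u-v|^2$ is $d_{\rm OT}$. Distances to sets are infima. Expectations of such infima are outer expectations where needed. We use $1/0=\infty$, $1/\infty=0$, and $\infty\cdot0=0$.

## 2. Model

Fix Borel functions $\phi_1,\dots,\phi_k:\Xi\to\mathbb R$ before seeing the data, and put $\phi=(1,\phi_1,\dots,\phi_k)$. For $C\subseteq\mathbb R^{k+1}$, let
$$\mathcal A(C)=\{G\in\mathcal P\mid \phi\text{ is }G\text{-integrable and }G\phi\in C\}.$$
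We denote by $\mathfrak A$ the family of all nonempty sets of this form, and abbreviate $\mathcal A(\{y\})$ to $\mathcal A(y)$. When $\phi$ lists the monomials of degree at most two, $\mathfrak A$ contains the Scarf, Delage–Ye, and Gelbrich ambiguity sets for all values of their parameters.

**Assumption 1.** *The samples $\hat v_1,\dots,\hat v_N$ are independent, with distributions $D^1,\dots,D^N\in\mathcal P$.*

Define
$$D=\frac1N\sum_{i=1}^N D^i,\qquad D_N=\frac1N\sum_{i=1}^N\delta_{\hat v_i},\qquad \mathcal A_N=\mathcal A(D_N\phi).$$
Under stationary demand, $D$ is the data-generating distribution. The set $\mathcal A_N$ is the sample-moment ambiguity set.

A decision $q$ ranges over an arbitrary set. It may be a vector of orders, a feature-based rule, or a multiperiod policy. Its profit $\pi(q,\cdot)$ is Borel and, after adding a constant, takes values in $[0,B]$. The criterion of Liu et al. (2024), with index of misspecification aversion $\alpha\in(0,\infty)$, is
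$$\Pi_\alpha(q;\mathcal A)=\inf_{F\in\mathcal P}\big\{\mathbb E_F[\pi(q,\tilde u)]+\alpha\, d_{\rm OT}(F,\mathcal A)\big\}.\tag{Misspecification}$$
The ambiguity-averse criterion is $\Pi_\infty(q;\mathcal A)=\inf_{G\in\mathcal A}\mathbb E_G[\pi(q,\tilde v)]$.

## 3. Uniform Law of Misspecification

### 3.1. Main Result

For $\eta\in(0,1)$ and $t\in(0,1]$, set
$$\varepsilon_N=\frac{120(k+1)+20\log(1/\eta)}{N},\qquad c_t=6+6\log(4-3t)+4\log(1/t).$$

**Theorem 1 (Uniform Law of Misspecification).** *Under Assumption 1, fix $t,\eta\in(0,1)$. Each of the following statements holds with probability at least $1-\eta$.*

*(i) For all $\mathcal A\in\mathfrak A$ simultaneously,*
$$d_{\rm H}(D,\mathcal A)\le\frac{d_{\rm H}(D_N,\mathcal A)}{1-t}+\frac{20\,\big(c_t(k+1)+\log(1/\eta)\big)}{tN}.$$

*(ii) Statement (i) holds with $D$ and $D_N$ exchanged.*

*(iii) $d_{\rm H}(D,\mathcal A_N)\le\varepsilon_N$.*

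*(iv) $d_{\rm H}(D_N,\mathcal A(D\phi))\le\varepsilon_N$, provided $\phi$ is $D$-integrable.*

*Moreover, $\mathbb E[d_{\rm H}(D,\mathcal A_N)]\le120(k+1)/N$.*

Since $c_{1/2}<15$, with probability at least $1-2\eta$ every $\mathcal A\in\mathfrak A$ satisfies
$$d_{\rm H}(D,\mathcal A)\le2d_{\rm H}(D_N,\mathcal A)+5\varepsilon_N,\qquad d_{\rm H}(D_N,\mathcal A)\le2d_{\rm H}(D,\mathcal A)+5\varepsilon_N.\tag{1}$$

The triangle inequality cannot give (1), because $d_{\rm H}(D,D_N)$ takes its largest possible value whenever $D$ is continuous. Nor does (iii) assert that the sample moments are accurate. It asserts that, however inaccurate they are, a small modification of $D$ on the same set $\Xi$ reproduces all of them exactly.

### 3.2. Sharpness and its Implications

In this subsection, $\Xi=\mathbb R_+^M$ and the samples are i.i.d.

**Proposition 1 (Sharpness).**

*(i) Let the moments be the $M$ means, or the means and all second moments with $M\ge2$. For every $N\ge\max\{k,2\}$, some $D$ has $\mathbb E[d_{\rm H}(D,\mathcal A_N)]\ge k/(20N)$.*

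*(ii) If the moments include the means, then for all $N$ and $\eta$, some $D$ has $d_{\rm H}(D,\mathcal A_N)\ge\frac12\min\{1,\log(1/\eta)/N\}$ with probability at least $\eta$.*

*(iii) Even for one product with mean and variance, $c_t$ in Theorem 1(i) cannot be replaced by a constant independent of $t$.*

We next ask whether another divergence could serve. Let $\psi:[0,\infty)\to[0,\infty]$ be convex, finite on $(0,\infty)$, and twice differentiable at $1$, with $\psi(1)=0$. Put $\psi'(\infty)=\lim_{x\to\infty}\psi(x)/x$. For the Lebesgue decomposition $G=gD+G^\perp$, define $I_\psi(G,D)=D\psi(g)+\psi'(\infty)G^\perp(\Xi)$.

**Proposition 2 (Admissible Divergences).** *If $\psi(0)$ and $\psi'(\infty)$ are finite, then $I_\psi\le C_\psi d_{\rm H}$ for a constant $C_\psi$. Otherwise, for two products with mean-covariance information and every $N\ge2$, some $D$ with bounded support has $\inf_{G\in\mathcal A_N}I_\psi(G,D)=\infty$ with probability at least $1/4$.*

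Thus $d_{\rm H}$ is, up to constants, the strongest member of this class for which Theorem 1(iii) holds. Relative entropy and the $\chi^2$ divergence fail in both directions.

The next result adapts the argument of Bahadur and Savage (1956).

**Proposition 3 (Limits of Wider Ambiguity).** *Consider one product with $\phi=(1,v,v^2)$ and profit $p\min\{q,v\}-cq$, where $p>c>0$. Suppose a data-driven region $C_N$ contains $D\phi$ with probability at least $1-\eta$ for every finitely supported $D$. Then, for every such $D$, with probability at least $1-\eta$ the unique maximin order over $\mathcal A(C_N)$ is zero.*

Theorem 1 and Proposition 3 give a statistical reason to separate the two layers of uncertainty. Without tail information, a misspecification neighborhood of vanishing radius covers the truth. A moment region with the same coverage leads the newsvendor to order nothing.

## 4. Performance Guarantee

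Let $\Psi_\alpha(q,v)=\inf_{u\in\Xi}\{\pi(q,u)+\alpha|u-v|^2\}$ for finite $\alpha$, and $\Psi_\infty=\pi$. We first convert a bound on misspecification into a bound on profit.

**Proposition 4 (From Misspecification to Profit).** *Suppose $P\in\mathcal P$, $\mathcal A\in\mathfrak A$, and $d_{\rm H}(P,\mathcal A)\le r$. For every decision $q$ with profit in $[0,B]$, every $\alpha\in(0,\infty]$, and every $F\in\mathcal P$,*
$$\mathbb E_F[\pi(q,\tilde u)]\ \ge\ \Pi_\alpha(q;\mathcal A)-\big(2\sqrt{rV}+Br\big)-\alpha\,d_{\rm OT}(F,P),\tag{2}$$
*where $V=\min\big\{{\rm Var}_P[\Psi_\alpha(q,\tilde v)],\ B(B-\Pi_\alpha(q;\mathcal A))\big\}$.*

The second choice for $V$ yields the certificate
$${\rm Cert}_\alpha(q,\mathcal A,r)=B-\Big(\sqrt{B-\Pi_\alpha(q;\mathcal A)}+\sqrt{Br}\Big)^2 .$$
Define the observable radius $\hat r(\mathcal A)=2d_{\rm H}(D_N,\mathcal A)+5\varepsilon_N$.

**Theorem 2 (Finite-Sample Performance Guarantee).** *Suppose Assumption 1 holds and profits lie in $[0,B]$.*

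*(i) With probability at least $1-\eta$, inequality (2) holds with $P=D$, $\mathcal A=\mathcal A_N$, and $r=\varepsilon_N$, simultaneously for all $q$, $\alpha$, and $F$.*

*(ii) With probability at least $1-2\eta$, inequality (2) holds with $P=D$ and $r=\hat r(\mathcal A)$, simultaneously for all $\mathcal A\in\mathfrak A$, $q$, $\alpha$, and $F$. On the same event, any maximizer $(\hat q,\hat{\mathcal A})$ of ${\rm Cert}_\alpha(q,\mathcal A,\hat r(\mathcal A))$ satisfies*
$$\mathbb E_F[\pi(\hat q,\tilde u)]\ \ge\ \sup_{q,\ \mathcal A\in\mathfrak A}{\rm Cert}_\alpha\big(q,\mathcal A,\,4d_{\rm H}(D,\mathcal A)+15\varepsilon_N\big)-\alpha\,d_{\rm OT}(F,D).$$

In (i), the term $2\sqrt{\varepsilon_NV}+B\varepsilon_N$ accounts for estimation error, and $\alpha d_{\rm OT}(F,D)$ accounts for distribution shift. The event does not depend on the profit function, so prices, policies, and $\alpha$ may all be tuned on the same data. For a scalar order quantity, the rate $N^{-1/2}$ also follows from classical uniform convergence. The theorem extends it to classes for which uniform convergence fails, such as all bounded feature-based ordering rules.

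If the true moments exist, we may take $\mathcal A=\mathcal A(D\phi)$ in (ii). The newsvendor then secures the guarantee she would have with known moments, less $O(B\sqrt{\varepsilon_N})$.

Taking $\pi$ to be an indicator gives a service-level guarantee. With probability at least $1-\eta$, every Borel stockout event $S$ satisfies
$$D(S)\le\Big(\sqrt{\textstyle\sup_{G\in\mathcal A_N}G(S)}+\sqrt{\varepsilon_N}\Big)^2 .$$
Hence order $k/\delta$ samples make every certified stockout probability $\delta$ valid within a constant factor. A total variation bound of order $\sqrt{k/N}$ would call for $k/\delta^2$ samples.

## 5. Inference of Distribution Shift

Suppose demand has moved to an unknown distribution $F$. By Proposition 4 with $P=F$, the distance from $F$ to the ambiguity set in use is enough to certify profit. For a set fixed in advance, this distance can be estimated without a multiplicative loss.

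**Theorem 3 (Estimating the Extent of Misspecification).** *Let $\mathcal A=\mathcal A(y)$ be nonempty and fixed. Let $F_n$ be the empirical distribution of $n$ i.i.d. samples from any $F\in\mathcal P$. Each of the two inequalities*
$$-\sqrt{\frac{\log(1/\eta)}{n}}\ \le\ \sqrt{d_{\rm H}(F_n,\mathcal A)}-\sqrt{d_{\rm H}(F,\mathcal A)}\ \le\ \sqrt{\frac{120(k+3)+20\log(1/\eta)}{n}}$$
*holds with probability at least $1-\eta$.*

By conditioning, the theorem applies to $\mathcal A_N$ when the new samples are independent of the training data. With probability at least $1-\eta$, every policy then earns at least ${\rm Cert}_\infty(q,\mathcal A_N,r)$ under $F$, where
$$\sqrt r=\sqrt{d_{\rm H}(F_n,\mathcal A_N)}+\sqrt{\log(1/\eta)/n}.$$
This radius involves no unknown quantity and no restriction on the shift.

## 6. Extensions

### 6.1. Optimal Transport with Multiple Products

**Corollary 1 (Transport Distance).** *Under Assumption 1, suppose that $\Xi\subseteq\mathbb R^M_+$, that $|v|^2$ is a linear combination of the components of $\phi$, and that $m_4=\mathbb E_D|\tilde v|^4<\infty$. Then*
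$$\mathbb E[d_{\rm OT}(D,\mathcal A_N)]\le44\sqrt{m_4(k+1)/N}.$$
*The order $N^{-1/2}$ is attained for two products with mean-covariance information.*

This bounds, in expectation, the quantity studied by Liu et al. (2024). It covers every $N$ and full covariance information, and it assumes only a fourth moment.

### 6.2. Altered and Dependent Records

**Corollary 2 (Imperfect Data).**

*(i) Under Assumption 1, suppose at most $j$ records are replaced by arbitrary points of $\Xi$, possibly depending on the whole sample. With probability at least $1-\eta$, the set $\mathcal A'_N$ matching the altered sample moments satisfies $d_{\rm H}(D,\mathcal A'_N)\le4j/N+5\varepsilon_N$.*

*(ii) Replace Assumption 1 by the condition that the indices split into $b$ fixed groups, with independent samples within each group. Then Theorems 1 and 2 hold with $N/b$ in place of $N$ in the error terms.*

Part (i) covers sales records censored on $j$ days. Part (ii) covers $(b-1)$-dependent demand.

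## 7. Conclusion

For independent data, the Hellinger misspecification of every model built on $k$ given moments is observable up to a constant factor and an error of order $k/N$. This gives moment-based decisions with bounded profits a finite-sample justification that needs no knowledge of the demand tails. Two questions remain.

**Sharp constants.** Our constants are conservative, and $\varepsilon_N$ is uninformative for a few dozen observations. Only the lower inequality in Theorem 3 has a constant suited to such samples.

**Computation.** Our results are statistical. Evaluating the certificates requires solving moment problems, which can be hard with many products.

---

# E-Companion

## EC.1. Technical Lemmas

The first lemma is a duality statement. Since $y$ may lie on the boundary of a nonclosed moment cone, we restrict to a face, as in Borwein and Wolkowicz (1981).

**Lemma EC.1 (Duality).** *Let $P\in\mathcal P$ and let $\mathcal A=\mathcal A(y)$ be nonempty. There are a subspace $E\subseteq\mathbb R^{k+1}$ and a vector $\theta\in\mathbb R^{k+1}$ with the following properties. Every $G\in\mathcal A$ is concentrated on $\Xi_E=\{v\mid\phi(v)\in E\}$. The function $h$ equal to $\theta\cdot\phi$ on $\Xi_E$ and to $+\infty$ elsewhere is nonnegative, and*
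$$d_{\rm H}(P,\mathcal A)\le2-\theta\cdot y-P(1/h).\tag{EC.1}$$

**Proof.** Let $K$ be the convex cone of vectors $G\phi$, where $G$ ranges over finite nonnegative measures that integrate $\phi$. Set
$$E=\{x\mid y\pm rx\in K\text{ for some }r>0\}.$$
By convexity, $E$ is a subspace containing $y$, and $y$ is interior to $K\cap E$ relative to $E$. For $G\in\mathcal A$ and Borel $S$, the measures $G\pm G|_S$ are nonnegative, so $G(\phi\mathbf 1_S)\in E$. As $S$ is arbitrary, $\phi\in E$ holds $G$-almost surely.

The function $g(x)=\sup\{2\rho(P,G)\mid G\phi=x\}$ is concave on $K$. It is finite because the first coordinate of $x$ is the mass of $G$. Also $g(y)=2-d_{\rm H}(P,\mathcal A)$. Let $\theta$ be a supergradient at $y$ of its restriction to $K\cap E$. Every finite measure $G$ on $\Xi_E$ that integrates $\phi$ then satisfies
$$2\rho(P,G)-Gh\le g(y)-\theta\cdot y .$$
Taking $G=r\delta_v$ and $r\to\infty$ shows that $h\ge0$.

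Now let $G$ have $P$-density $(h+\delta)^{-2}$ on $S_\delta=\Xi_E\cap\{|\phi|\le1/\delta\}$ and zero elsewhere. The left side is at least $\int_{S_\delta}(h+\delta)^{-1}dP$, which increases to $P(1/h)$ as $\delta\downarrow0$. This proves (EC.1). $\square$

We next work on the Riemann sphere $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$. A function $f$ is smooth on $\hat{\mathbb C}$ if $f(z)$ and $f(1/z)$ are smooth in the real coordinates of $z$. Such a function has bounded derivatives on $\mathbb C$. Using Wirtinger derivatives, put
$$\omega(z)=\frac{|z|^2}{1+|z|^2},\qquad \mathcal Lf=(1+|z|^2)^2\,\partial_z\partial_{\bar z}f .$$
Direct differentiation gives
$$\mathcal L\omega=1-2\omega,\qquad(1+|z|^2)^2|\partial_z\omega|^2=\omega(1-\omega).\tag{EC.2}$$
For a Möbius map $R$, the chain rule gives
$$\mathcal L(f\circ R)=(R^\#)^2\,(\mathcal Lf)\circ R,\qquad R^\#=\frac{|R'|(1+|z|^2)}{1+|R|^2}.\tag{EC.3}$$

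**Lemma EC.2 (Maximal Inequality).** *Let $a_1,\dots,a_n\in\mathbb R^m$ and $0<\lambda\le\gamma$. Let $(f_1,\dots,f_n)$ be a random tuple of smooth real functions on $\hat{\mathbb C}$, with finitely many possible values. Suppose that always $\mathcal Lf_i\ge-\gamma$, and that*
$$\mathbb E\exp\Big(\sum_if_i(z_i)\Big)\le\exp\Big(-\lambda\sum_i\omega(z_i)\Big)\qquad\text{for all }z\in\mathbb C^n.$$
*Then*
$$\mathbb E\sup_{\theta\in\mathbb C^m}\exp\Big(\sum_if_i(a_i\cdot\theta)\Big)\le\Big(\frac{\gamma+4}{\lambda}\Big)^m .$$

**Proof.** We construct a measure $Q$ on $\mathbb C^m$, compute one integral against it exactly, and bound the supremum by another.

*Step 1: the measure.* Write $z_i=a_i\cdot\theta$ and $b_i=a_i/(1+|z_i|^2)$. Let $\partial_j$ and $\bar\partial_j$ be the Wirtinger derivatives in $\theta_j$. Define
$$\Phi=|\theta|^2+\sum_i\log(1+|z_i|^2),\qquad L=(\partial_j\bar\partial_l\Phi)_{jl}=I+\sum_ib_ib_i^\top .$$
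The matrix $L$ is real, symmetric, and bounded in $\theta$. Let $dQ=\pi^{-m}\det L\,d\theta$, where $d\theta$ is Lebesgue measure on $\mathbb C^m$ and $\pi$ here denotes the circle constant. With $(L^{jl})=L^{-1}$, set
$$\Delta f=\sum_{j,l}L^{jl}\partial_j\bar\partial_lf,\qquad\Gamma(f,g)=\sum_{j,l}L^{jl}\partial_jf\,\bar\partial_lg .$$
For real $f$ and $g$, $\Delta f$ is real, $\Gamma(f,f)\ge0$, and $\Gamma(g,f)=\overline{\Gamma(f,g)}$.

Since $L_{jl}=\bar\partial_l(\partial_j\Phi)$ is a Jacobian matrix, its cofactors satisfy the Piola identity $\sum_l\bar\partial_l(L^{jl}\det L)=0$. Let $\langle\cdot\rangle$ denote expectation under the probability measure proportional to $e^WdQ$. Integration by parts gives
$$\langle\Delta f\rangle=-\langle\Gamma(f,W)\rangle.\tag{EC.4}$$
In every use below, $e^W$ has Gaussian decay, and the other functions and their derivatives grow at most polynomially. Hence there are no boundary terms.

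Put $\ell_i=b_i^\top L^{-1}b_i\in[0,1]$. Then
$${\rm tr}\,L^{-1}+\sum_i\ell_i=m,\qquad\Delta|\theta|^2={\rm tr}\,L^{-1},\qquad\Delta[f(z_i)]=\ell_i\,(\mathcal Lf)(z_i).\tag{EC.5}$$

*Step 2: an exact integral.* Let $U_0=|\theta|^2+\sum_i\omega(z_i)=\sum_j\theta_j\partial_j\Phi$. Then $\bar\partial_lU_0=\sum_j\theta_jL_{jl}$, so $\Gamma(\Phi,U_0)=U_0$. Also $\Delta\Phi=m$.

For $s>0$, (EC.4) with $f=\Phi$ and $W=-sU_0$ gives $\langle U_0\rangle=m/s$. Therefore $s^m\int e^{-sU_0}dQ$ does not depend on $s$. Substitute $\theta=u/\sqrt s$ and let $s\to\infty$. Since $U_0\ge|\theta|^2$, dominated convergence gives the limit $\pi^{-m}\det L(0)\int e^{-u^*L(0)u}du=1$. Thus
$$\int e^{-sU_0}dQ=s^{-m}.\tag{EC.6}$$

*Step 3: a mean-value inequality.* Fix a realization of the $f_i$ and let $Y=-\lambda|\theta|^2+\sum_if_i(z_i)$. By (EC.5), $\Delta Y\ge-\gamma m$. We claim that
$$e^{Y(\theta^0)}\le(\gamma+4)^m\int e^YdQ\qquad\text{for every }\theta^0\in\mathbb C^m.\tag{EC.7}$$
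Put $z_i^0=a_i\cdot\theta^0$ and
$$u_i(z)=\frac{|z-z_i^0|^2}{(1+|z|^2)(1+|z_i^0|^2)},\qquad U=|\theta-\theta^0|^2+\sum_iu_i(z_i).$$
We have $u_i=\omega\circ R_i$ with $R_i(z)=(z-z_i^0)/(1+\bar z_i^0z)$, and $R_i^\#=1$. So $u_i$ also satisfies (EC.2). By (EC.5),
$$\Delta U=m-2\sum_i\ell_iu_i\ge m-2U.$$

Let $H$ be the matrix $[I,b_1,\dots,b_n]$, so that $L=HH^\top$. The vector $(\partial_jU)_j$ equals $H\xi$, where $\xi$ consists of $\overline{\theta-\theta^0}$ followed by the numbers $(1+|z_i|^2)\partial_zu_i$. By (EC.2), $|\xi|^2\le U$. As $H^\top L^{-1}H$ is an orthogonal projection, $\Gamma(U,U)\le U$.

For $s\ge0$, let $W=Y-sU$, $J(s)=\int e^WdQ$, and $\tau=s+\gamma$. Using (EC.4) and the three bounds just obtained,
$$\begin{aligned}0&\le\langle\Gamma(W+\tau U,W+\tau U)\rangle\\&=-\langle\Delta Y\rangle-(2\tau-s)\langle\Delta U\rangle+\tau^2\langle\Gamma(U,U)\rangle\\&\le\gamma m-(\tau+\gamma)\big(m-2\langle U\rangle\big)+\tau^2\langle U\rangle\\&\le-\tau m+\tau(\tau+4)\langle U\rangle .\end{aligned}$$
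Hence $-J'(s)/J(s)=\langle U\rangle\ge m/(s+\gamma+4)$, and $(s+\gamma+4)^mJ(s)$ is nonincreasing.

As $s\to\infty$, we have $sU(\theta^0+u/\sqrt s)\to u^*L(\theta^0)u$. Fatou's lemma therefore gives $\liminf_{s\to\infty} s^mJ(s)\ge e^{Y(\theta^0)}$. Comparing with $s=0$ proves (EC.7).

*Step 4: averaging.* The measure $Q$ does not depend on the $f_i$. By (EC.7), the hypothesis, and (EC.6),
$$\mathbb E\sup_\theta e^{Y(\theta)}\le(\gamma+4)^m\int e^{-\lambda U_0}dQ=\Big(\frac{\gamma+4}{\lambda}\Big)^m.$$
Apply this to the vectors $ra_i$ and rescale $\theta$. The penalty $\lambda|\theta|^2$ becomes $\lambda|\theta|^2/r^2$, while the bound is unchanged. Monotone convergence as $r\to\infty$ completes the proof. $\square$

The last lemma places a smooth function between the two terms of the dual problem.

**Lemma EC.3 (Smooth Separation).** *The function*
$$T(z)=\frac{3\,{\rm Re}\,z}{1+|z|^2}+5\,\omega(z)\Big(\omega(z)-\frac12\Big)$$
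*is smooth on $\hat{\mathbb C}$ and satisfies $T^2\le\frac{61}4\omega$ and $|\mathcal L(\pm T-\omega)|\le\frac{23}2$. For $z\in[-\frac13,\infty]$,*
$$\frac{3z}{1+3z}\le T(z)-\omega(z),\qquad T(z)+\omega(z)\le3z,\tag{EC.8}$$
*where the fraction equals $-\infty$ at $z=-\frac13$ and $1$ at $z=\infty$.*

**Proof.** Let $\chi={\rm Re}\,z/(1+|z|^2)$. Under $z\mapsto1/z$, $\chi$ is unchanged and $\omega$ becomes $1-\omega$. This gives smoothness.

Since $\chi^2\le\omega(1-\omega)$, we have $|T|\le\sqrt\omega\,(3\sqrt{1-\omega}+\frac52\sqrt\omega)$. The Cauchy–Schwarz inequality gives $T^2\le\frac{61}4\omega$.

Next, $\mathcal L\chi=-2\chi$, and (EC.2) gives $\mathcal L(\omega^2)=4\omega-6\omega^2$. Therefore
$$\mathcal LT=-6\chi-\tfrac52+25\omega-30\omega^2.$$
So $|\mathcal LT|\le3+\frac{15}2$, while $|\mathcal L\omega|\le1$.

For real $z$ we have $\chi=z(1-\omega)$, so
$$3z-T-\omega=\omega\,\big(3z+\tfrac32-5\omega\big).$$
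This is nonnegative, because $\omega\le z/2$ for $z\ge0$ and $\omega\le\frac1{10}$ on $[-\frac13,0]$. For $z>-\frac13$,
$$T-\omega-\frac{3z}{1+3z}=\omega\cdot\frac{3z^3+21z^2-27z+11}{2(1+3z)(1+z^2)}.$$
The numerator is at least $20z^2-27z+11$, which has negative discriminant and is thus positive. The endpoint cases follow by taking limits. $\square$

## EC.2. Proofs

**Proof of Theorem 1.** We allow $t\in(0,1]$ and put $s=1-t$. Define
$$\Lambda(z)=\frac{tz}{1+3sz},\qquad f_\pm=(\pm T-\omega)\circ\Lambda,$$
$$Z_t(P,P')=\sup_{\theta\in\mathbb R^{k+1}}\big\{Pf_+(\theta\cdot\phi)+P'f_-(\theta\cdot\phi)\big\}.$$
The functions $f_\pm$ are smooth on $\hat{\mathbb C}$. By bounded convergence, the supremum may be restricted to rational $\theta$, so it is measurable in the samples.

*Step 1: a deterministic comparison.* Let $P,P'\in\mathcal P$ and let $\mathcal A=\mathcal A(y)$ be nonempty. Take $E$, $\theta$, and $h$ from Lemma EC.1 for $P$, and put $x=h-1$. Rational functions of $x$ are extended to $x=\infty$ by continuity. Inequality (EC.1) reads
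$$d_{\rm H}(P,\mathcal A)\le1-\theta\cdot y+P\Big[\frac x{1+x}\Big].$$
Suppose $t<1$, and let $h'=1+sx\ge t$. Each $G\in\mathcal A$ has $Gx=\theta\cdot y-1$. The arithmetic–geometric mean inequality gives $2\rho(P',G)\le Gh'+P'(1/h')$. Hence
$$d_{\rm H}(P',\mathcal A)\ge s\Big(1-\theta\cdot y+P'\Big[\frac x{1+sx}\Big]\Big).$$
Set $w=tx/(1+sx)\ge-1$, so that $w/(1+w)=tx/(1+x)$. Subtracting the two bounds gives
$$t\Big(d_{\rm H}(P,\mathcal A)-\frac{d_{\rm H}(P',\mathcal A)}{1-t}\Big)\le P\Big[\frac w{1+w}\Big]-P'w.\tag{EC.9}$$
If $t=1$ and $P'\in\mathcal A$, then $P'x=\theta\cdot y-1$, so (EC.9) holds with left side $d_{\rm H}(P,\mathcal A)$.

We have $w=3\Lambda(x/3)$. By (EC.8), the right side of (EC.9) is at most $Pf_+(x/3)+P'f_-(x/3)$.

Because $\phi$ contains the constant function, $x/3=\theta'\cdot\phi$ on $\Xi_E$ for some $\theta'$. Choose $\theta''\in E^\perp$ such that $\theta''\cdot\phi\neq0$ holds $(P+P')$-almost everywhere off $\Xi_E$. A standard Gaussian vector in $E^\perp$ has this property almost surely, by Fubini's theorem. As $r\to\infty$, $(\theta'+r\theta'')\cdot\phi$ converges to $x/3$ in $\hat{\mathbb C}$, $(P+P')$-almost everywhere. By bounded convergence, the right side of (EC.9) is at most $Z_t(P,P')$.

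This bound does not depend on $y$. Taking infima over $y\in C$ gives, for $t<1$,
$$d_{\rm H}(P,\mathcal A)\le\frac{d_{\rm H}(P',\mathcal A)}{1-t}+\frac{Z_t(P,P')}t\qquad\text{for all }\mathcal A\in\mathfrak A.\tag{EC.10}$$
For $t=1$ and $P'$ that integrates $\phi$, it gives
$$d_{\rm H}(P,\mathcal A(P'\phi))\le Z_1(P,P').\tag{EC.11}$$

*Step 2: symmetrization.* Let $Z$ be either $Z_t(D,D_N)$ or $Z_t(D_N,D)$, and let $\beta=1/20$. Take an independent copy $(\hat v_i')$ of the sample and independent uniform signs $\epsilon_i$. Jensen's inequality replaces $D$ by the empirical distribution of the copy. Exchanging $\hat v_i$ with $\hat v_i'$ preserves the joint law. Therefore
$$\mathbb Ee^{\beta NZ}\le\mathbb E\sup_\theta\exp\Big(\beta\sum_{i=1}^N\big[f_{\epsilon_i}(\theta\cdot\phi(\hat v_i))+f_{-\epsilon_i}(\theta\cdot\phi(\hat v_i'))\big]\Big).$$

*Step 3: the maximal inequality.* Condition on both samples. We check the hypotheses of Lemma EC.2 with $n=2N$ and $m=k+1$.

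Let $\sigma=1+3s=4-3t$. The matrix $\left(\begin{smallmatrix}t&0\\3s&1\end{smallmatrix}\right)$ has norm at most $\sigma$ and determinant $t$. Thus
$$(t/\sigma)^2(1+|z|^2)\le t^2|z|^2+|1+3sz|^2\le\sigma^2(1+|z|^2).$$
It follows that $\omega\circ\Lambda\ge(t/\sigma)^2\omega$ and $\Lambda^\#\le\sigma^2/t$. By (EC.3) and Lemma EC.3,
$$\mathcal L(\beta f_\pm)\ge-\gamma,\qquad\text{where }\gamma=\tfrac{23}{40}\,\sigma^4/t^2.$$
For $z,z'\in\mathbb C$, write $\zeta=\Lambda(z)$ and $\zeta'=\Lambda(z')$. Using $\cosh u\le e^{u^2/2}$ and $T^2\le\frac{61}4\omega$,
$$\begin{aligned}\mathbb E_\epsilon\, e^{\beta f_\epsilon(z)+\beta f_{-\epsilon}(z')}&=e^{-\beta(\omega(\zeta)+\omega(\zeta'))}\cosh\big(\beta T(\zeta)-\beta T(\zeta')\big)\\&\le e^{-(\beta-\frac{61}4\beta^2)(\omega(\zeta)+\omega(\zeta'))}\\&\le e^{-\lambda(\omega(z)+\omega(z'))},\end{aligned}$$
where $\lambda=\frac{19}{1600}\,t^2/\sigma^2\le\gamma$. The signs are independent across pairs, so the lemma applies. Since $(\gamma+4)/\lambda\le386\,\sigma^6/t^4\le e^{c_t}$, we obtain
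$$\mathbb E\,e^{NZ/20}\le e^{c_t(k+1)}.\tag{EC.12}$$

Markov's inequality and (EC.10) give (i) and (ii). Since $c_1=6$, Markov's inequality and (EC.11) give (iii) and (iv). Jensen's inequality gives the bound in expectation. $\square$

**Proof of Proposition 1.** If no $G\in\mathcal A_N$ charges a certain set of $D$-mass $u$, then $\rho(D,G)\le\sqrt{1-u}$ for all such $G$. Hence $d_{\rm H}(D,\mathcal A_N)\ge u$.

(i) For means, consider the $k$ unit vectors $e_j$. For mean-covariance information, consider the points $e_i+e_j$ with $i<j$, whose number is $M(M-1)/2\ge k/5$. Let $D$ put mass $1/N$ on each listed point and the rest on the origin.

Each listed point is unsampled with probability $(1-1/N)^N\ge1/4$. In that case the sample mean of the nonnegative function $v_j$, respectively $v_iv_j$, is zero, so no $G\in\mathcal A_N$ charges the point. The expected unsampled mass among the listed points is at least $k/(20N)$.

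(ii) Let $D=(1-u)\delta_0+u\delta_{e_1}$ with $(1-u)^N=\eta$. With probability $\eta$ we have $\mathcal A_N=\{\delta_0\}$. Moreover, $u=1-\eta^{1/N}\ge\frac12\min\{1,\log(1/\eta)/N\}$.

(iii) Let $D$ be uniform on $\{1,\dots,N\}$. Let $v$ be a most frequent sample value and $j$ its multiplicity. The maximum load of $N$ balls in $N$ bins diverges in probability, so $j\to\infty$ in probability. The set $\mathcal A=\{\delta_v\}$ belongs to $\mathfrak A$, because it is specified by mean $v$ and variance zero. We have
$$d_{\rm H}(D,\mathcal A)-d_{\rm H}(D_N,\mathcal A)=2(\sqrt j-1)/\sqrt N.$$
If $c_t$ could be taken constant, then $t=N^{-1/2}$ would bound this difference by $O(N^{-1/2})$ with probability at least $1-\eta$. This is a contradiction. $\square$

**Proof of Proposition 2.** In the first case, $\psi(x)/(\sqrt x-1)^2$ is bounded near $0$, $1$, and $\infty$, and continuous elsewhere. Its supremum $C_\psi$ also bounds $\psi'(\infty)$. Integration gives $I_\psi\le C_\psi d_{\rm H}$.

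In the second case, let $D$ put mass $1-1/N$ at the origin and spread mass $1/N$ uniformly on $\{1\}\times[0,1]$.

With probability at least $1/4$, all samples are zero. Then $\mathcal A_N=\{\delta_0\}$, and the divergence is infinite if $\psi(0)=\infty$.

With probability $(1-1/N)^{N-1}\ge1/e$, exactly one sample is nonzero, say $(1,x)$. Then every $G\in\mathcal A_N$ has $G[(v_2-xv_1)^2]=0$ and $Gv_1>0$. So $G$ charges the $D$-null set $\{v_2=xv_1,\ v_1>0\}$, and the divergence is infinite if $\psi'(\infty)=\infty$. $\square$

**Proof of Proposition 3.** Let $P_j=(1-j^{-3})D+j^{-3}\delta_{j^2}$. Its mean $\mu_j$ is positive and bounded in $j$, and its second moment $s_j$ is at least $j$. The laws of the sample under $P_j$ and $D$ differ by at most $Nj^{-3}$ in total variation. So, under $D$, the event $\{P_j\phi\in C_N\}$ has probability at least $1-\eta-Nj^{-3}$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1-\eta$.

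The distribution with mass $\mu_j^2/s_j$ at $s_j/\mu_j$ and the rest at zero has moment vector $P_j\phi$. Its probability of positive demand tends to zero. On the above event, the worst-case profit of any order $q\ge0$ is therefore $-cq$. $\square$

**Proof of Proposition 4.** Write $\Psi=\Psi_\alpha(q,\cdot)\in[0,B]$ and $\Pi=\Pi_\alpha(q;\mathcal A)$. We first show that
$$\mathbb E_F[\pi(q,\tilde u)]\ge P\Psi-\alpha\,d_{\rm OT}(F,P),\qquad G\Psi\ge\Pi\quad\text{for }G\in\mathcal A.$$
Both are immediate for $\alpha=\infty$. For finite $\alpha$, the first follows by integrating $\pi(q,u)\ge\Psi(v)-\alpha|u-v|^2$ against a coupling.

The second is the usual interchangeability argument (see Zhang et al. 2025). Choose points $u_j$ such that the pairs $(u_j,\pi(q,u_j))$ are dense in the graph of $\pi(q,\cdot)$. Then $\Psi$ is an infimum over the $u_j$ and is Borel. Map $v$ to the first $u_j$ that comes within $\delta$ of this infimum. Using the image of $G$ in the definition of $\Pi$ gives $\Pi\le G\Psi+\delta$. Let $\delta\downarrow0$.

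Now take $r'>r$ and $G\in\mathcal A$ with $d_{\rm H}(P,G)\le r'$. Let $f$ and $g$ be densities of $P$ and $G$. We have
$$g-f=2\sqrt f(\sqrt g-\sqrt f)+(\sqrt g-\sqrt f)^2.$$
Multiply by $\Psi-P\Psi$, integrate, and apply the Cauchy–Schwarz inequality to obtain
$$G\Psi-P\Psi\le2\sqrt{r'\,{\rm Var}_P\Psi}+Br'.$$
Also, the triangle inequality in $L^2$ gives
$$\sqrt{B-P\Psi}\le\sqrt{B-G\Psi}+\sqrt{Br'}\le\sqrt{B-\Pi}+\sqrt{Br'}.$$
Square the last inequality and let $r'\downarrow r$. The two bounds yield (2). $\square$

**Proof of Theorem 2.** Part (i) follows from Theorem 1(iii) and Proposition 4.

For (ii), on the event (1) every $\mathcal A\in\mathfrak A$ satisfies
$$d_{\rm H}(D,\mathcal A)\le\hat r(\mathcal A)\le4d_{\rm H}(D,\mathcal A)+15\varepsilon_N.$$
The left inequality and Proposition 4 give (2). In particular,
$$\mathbb E_F[\pi(\hat q,\tilde u)]\ge{\rm Cert}_\alpha\big(\hat q,\hat{\mathcal A},\hat r(\hat{\mathcal A})\big)-\alpha\,d_{\rm OT}(F,D).$$
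The conclusion follows from the optimality of $(\hat q,\hat{\mathcal A})$ and the right inequality, because ${\rm Cert}_\alpha$ decreases in $r$. $\square$

**Proof of Theorem 3.** Write $d=d_{\rm H}(F,\mathcal A)$ and $\hat d=d_{\rm H}(F_n,\mathcal A)$.

*Lower inequality.* Put $\tau=\log(1/\eta)/n$. We may assume $\tau<d$, and we set $t=\sqrt{\tau/d}$. Apply (EC.9) with $P=F$ and $P'=F_n$. The function $w$ does not depend on the samples, and $F[w/(1+w)]$ is finite by (EC.1). Since $e^{-w}\le1/(1+w)$,
$$\mathbb E\,e^{-nF_nw}\le\Big(1-F\Big[\frac w{1+w}\Big]\Big)^n\le\exp\Big(-nF\Big[\frac w{1+w}\Big]\Big).$$
By Markov's inequality, the right side of (EC.9) is at most $\tau$ with probability at least $1-\eta$. On that event,
$$\hat d\ge(1-t)(d-\tau/t)=(\sqrt d-\sqrt\tau)^2.$$

*Upper inequality.* Put $\varepsilon=(120(k+3)+20\log(1/\eta))/n$. Fix $\delta>0$ and $G\in\mathcal A$ with $d_{\rm H}(F,G)\le d+\delta$. Write the Lebesgue decomposition $G=gF+G^\perp$, with $g$ finite and Borel.

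The vector $(1,\sqrt g,g\phi)$ has $k+3$ components and is $F$-integrable. Apply Theorem 1(iv) to it. With probability at least $1-\eta$, some $F'\in\mathcal P$ satisfies
$$F'\sqrt g=F\sqrt g,\qquad F'(g\phi)=F(g\phi),\qquad d_{\rm H}(F_n,F')\le\varepsilon+\delta.$$
Then $G'=gF'+G^\perp$ has $G'\phi=G\phi$, so $G'\in\mathcal A$. Moreover, $\rho(F',G')\ge F'\sqrt g=\rho(F,G)$. The triangle inequality gives
$$\sqrt{\hat d}\le\sqrt{\varepsilon+\delta}+\sqrt{d+\delta}.$$
Take $\delta=1/j$. With probability at least $1-\eta$ this bound holds for infinitely many $j$, which proves the claim. $\square$

**Proof of Corollary 1.** Let $G\in\mathcal A_N$, and let $f$ and $g$ be densities of $D$ and $G$. Leave their common mass in place and couple the rest arbitrarily. On the orthant $|u-v|^2\le|u|^2+|v|^2$, so
$$d_{\rm OT}(D,G)\le\int|v|^2|f-g|=2\int|v|^2(f-g)^++(D_N-D)|v|^2.$$
Since $(f-g)^+\le2\sqrt f\,|\sqrt f-\sqrt g|$, the first term on the right is at most $4\sqrt{m_4\,d_{\rm H}(D,G)}$. The second has mean zero. Take the infimum over $G$ and then expectations. Theorem 1, Jensen's inequality, and $4\sqrt{120}<44$ give the bound.

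For sharpness, let $\Xi=\mathbb R^2_+$ and sample from $D=\frac12(\delta_{e_1}+\delta_{e_2})$. Every $G\in\mathcal A_N$ has $G[v_1v_2]=G[(v_1+v_2-1)^2]=0$, so it is supported on $\{e_1,e_2\}$. The means then force $G=D_N$. Hence $d_{\rm OT}(D,\mathcal A_N)=2\,|D_N(\{e_1\})-\frac12|$, whose expectation has order $N^{-1/2}$. $\square$

**Proof of Corollary 2.** (i) The altered empirical distribution belongs to $\mathcal A'_N$. Its $L^1$ distance from $D_N$ is at most $2j/N$, and $d_{\rm H}$ is bounded by the $L^1$ distance. Apply the first inequality of (1), which holds with probability at least $1-\eta$.

(ii) We use the grouping argument of Janson (2004). Let $N_l$ be the size of group $l$, and let $Z^{(l)}$ be the variable $Z$ of the proof of Theorem 1 for that group. Subadditivity of the supremum gives $NZ\le\sum_lN_lZ^{(l)}$. Hölder's inequality and (EC.12) yield $\mathbb E\,e^{NZ/(20b)}\le e^{c_t(k+1)}$. The remaining steps are unchanged. $\square$
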